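\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\pr}{pr}

\title{Keeping perspective without getting stuck}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The perspective relaxation of the disjunction $x\in\{0\}\cup[\ell,u]$, with a convex cost $f$, is a pyramid whose usual descriptions degenerate at the apex. We determine when a change of variables can repair this without creating spurious local minimizers. If $f$ is semialgebraic, then the pyramid has a polynomial formulation with one nondegenerate constraint that preserves the local minimizers of every objective, under arbitrary further constraints. If $f$ is not semialgebraic, then every real-analytic formulation has spurious local minimizers for an open set of linear objectives. This happens for $f(x)=b^x$, and for $f(x)=x^p$ with $p$ irrational.

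Behind this is a theorem that holds in all dimensions: a closed convex cone is the image of a Euclidean space under an open analytic map if and only if it is semialgebraic, and the map can then be taken to be polynomial. Thus every semialgebraic closed convex cone has a counterpart of squared slack variables, while the exponential cone has none.
\end{abstract}

\noindent\textbf{Keywords:} mixed-integer nonlinear optimization $\cdot$ perspective $\cdot$ local minimizer $\cdot$ squared slack variable $\cdot$ semialgebraic set $\cdot$ power cone $\cdot$ exponential cone

\section*{Introduction}

\subsubsection*{Background.}
Suppose that an activity is either off, or runs at a level $x\in[\ell,u]$ with convex cost $f(x)$. The convex hull of the two alternatives is given by the perspective inequality $y\ge zf(x/z)$, where $z$ is the indicator variable \cite{FG,GL}. Lee, Skipper and Speakman \cite{LSS} measured, by volume, how much is lost when this hull is replaced with weaker relaxations, and \cite{XL1,XL2} treated multivariate $f$. One reason to consider weaker relaxations is explained in \cite[\S1.2]{LSS}. At the point where the activity is off, the na\"{\i}ve relaxation satisfies the Mangasarian--Fromovitz constraint qualification (MFCQ), and the usual description of the hull does not. So the hull is normally left to conic solvers, which handle only a few cones and restrict the rest of the model.

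It is natural to ask whether the fault lies with the set or only with its description. The standard remedy for general NLP (nonlinear programming) solvers perturbs the perspective function, which enlarges the set \cite{FSG}. Exact polynomial descriptions come from clearing denominators \cite{GB}, but these remain degenerate at the apex. One can also change variables, at the risk of creating local minimizers that the original problem does not have.

For a few cones, this risk can be avoided. The substitutions $s=w^2$ for the half-line and $X=WW^\top$ for the positive-semidefinite cone preserve local minimizers \cite{BuMo,DW}. Levin, Kileel and Boumal \cite{LKB} showed that a parametrization does so for all objectives exactly when it is an open map. Recently, Li and Fukuda \cite{LF} gave an analytic parametrization of the exponential cone, and they found that it fails to be open over the origin and two boundary rays. In real algebraic geometry, much is known about polynomial and Nash surjections onto semialgebraic sets (see \cite{FU,CF}), but those results do not give open maps. We know of no earlier characterization of the cones that have an open polynomial, or analytic, parametrization.

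\subsubsection*{Our contribution and organization.}
We prove that these are exactly the semialgebraic closed convex cones. This includes cones that have no semidefinite representation \cite{Sch}, so it cannot be reduced to $X=WW^\top$. For all other cones, we show that even auxiliary analytic constraints do not help, whether or not they satisfy a constraint qualification.

In \S\ref{sec:def}, we define formulations and state the two main theorems. In \S\ref{sec:obs}, we prove the negative half, by showing that the linear objectives for which a given point is a local minimizer always form a semialgebraic set. In \S\ref{sec:lift}, we prove our main tool, a lifting theorem for continuous semialgebraic solutions of polynomial equations. In \S\ref{sec:con}, we use it to construct open polynomial maps. In \S\ref{sec:pow}, we apply the results to the power functions and exponentials studied in \cite{LSS}. In \S\ref{sec:conc}, we discuss what remains open.

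\subsubsection*{Notation and standard facts.}
We write $\|\cdot\|$ for the 2-norm and $K^*$ for the dual of a cone $K$. A set is \emph{semialgebraic} if it is a finite Boolean combination of sets defined by polynomial inequalities. A function is semialgebraic if its graph is. \emph{Nash} means semialgebraic and analytic.

We freely use Tarski--Seidenberg quantifier elimination, semialgebraic choice, and the decomposition of a semialgebraic set into finitely many Nash cells on which given semialgebraic functions are Nash. We also use the following facts from \cite[\S\S2.6, 2.7, 8.4, 8.8]{BCR}.
\begin{itemize}
\item[(F1)] A closed semialgebraic set has the form $\{\max_i\min_j q_{ij}\ge0\}$, for finitely many polynomials $q_{ij}$.
\item[(F2)] (\L ojasiewicz) If $a,b$ are continuous semialgebraic functions on a compact semialgebraic set, and $a$ vanishes wherever $b$ does, then $|a|^r\le\Lambda|b|$ for some integer $r\ge1$ and constant $\Lambda$.
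\item[(F3)] (Tietze) A continuous semialgebraic function on a closed semialgebraic subset of $\R^n$ extends to one on $\R^n$.
\item[(F4)] (Efroymson) If $a$ and $\varepsilon>0$ are continuous semialgebraic functions on a Nash submanifold of $\R^n$, then $|a-\tilde a|<\varepsilon$ for some Nash function $\tilde a$.
\item[(F5)] (Artin--Mazur) Given a Nash map on a connected Nash submanifold $U\subseteq\R^n$, there is a Nash diffeomorphism from $U$ onto an open subset of a nonsingular irreducible real algebraic set, under which the map becomes polynomial.
\end{itemize}

A continuous surjection $\phi:M\to S$ is \emph{open at} $w$ if it sends neighborhoods of $w$ in $M$ to neighborhoods of $\phi(w)$ in $S$. It is \emph{open} if this holds at every $w\in M$. Openness is always relative to $S$. It is preserved by products, by compositions, and by restriction to $\phi^{-1}(T)\to T$, for $T\subseteq S$. The next lemma is then immediate (see also \cite{LKB}).

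\begin{lemma}\label{lem:open}
Let $\phi:M\to S$ be an open continuous surjection, let $T\subseteq S$, and let $F:T\to\R$. Then $w$ is a local minimizer of $F\circ\phi$ on $\phi^{-1}(T)$ if and only if $\phi(w)$ is a local minimizer of $F$ on $T$.
\end{lemma}

\section{Our formulations}\label{sec:def}

\subsection{Definitions.}
Let $u>\ell>0$, and let $f$ be nonnegative, continuous and convex on $[\ell,u]$. We define
\begin{align*}
C_f&:=\Big\{(x,y)~:~\ell\le x\le u,\ \ f(x)\le y\le f(\ell)+\tfrac{f(u)-f(\ell)}{u-\ell}(x-\ell)\Big\},\\
K_f&:=\{z\,(x,y,1)~:~(x,y)\in C_f,\ z\ge0\},\qquad \hat S^*_f:=K_f\cap\{z\le1\}.
\end{align*}
The pyramid $\hat S^*_f$ is the \emph{perspective relaxation} of \cite{LSS}. The closed convex cone $K_f$ is semialgebraic if and only if $f$ is.

A \emph{formulation} of a set $S\subseteq\R^m$ is a pair $(M,\phi)$ with
\[
M=\{w\in W~:~g(w)\le0,\ h(w)=0\}\quad\text{and}\quad\phi(M)=S,
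\]
where $W\subseteq\R^N$ is open, and $g,h,\phi$ are maps on $W$ with finitely many components. The formulation is \emph{analytic} if $g,h,\phi$ are real analytic, and \emph{polynomial} if they are polynomial and $W=\R^N$. Expressions built from arithmetic, exponentials, logarithms and real powers are analytic, as long as denominators are nonzero and the arguments of logarithms and non-integer powers are positive.

A local minimizer is \emph{spurious} if it is not a global minimizer. A \emph{linear objective} is a function $\langle c,\phi(w)\rangle$ on $M$, with $c\in\R^m$.

\subsection{What can be asked.}
Exact analytic formulations are easy to find when $f$ is analytic on a neighborhood of $[\ell,u]$. For example, we can take $M:=C_f\times[0,1]$ and $\phi(x,y,z):=z\,(x,y,1)$. But suppose that $\langle c,\cdot\rangle$ takes both signs on $C_f\times\{1\}$. Then every point with $z=0$ and $\langle c,(x,y,1)\rangle>0$ is a spurious local minimizer. An NLP solver that stops there reports an invalid lower bound to branch-and-bound.

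We cannot ask that all KKT points be optimal. Suppose that a $C^1$ formulation of $\hat S^*_f$ satisfies MFCQ at a point $w_0$ with $\phi(w_0)=0$. The vectors $c$ for which $w_0$ is a KKT point form a polyhedral cone containing $K_f^*$. The containment is strict unless $f$ is piecewise linear (compare \cite[Theorem 2.4]{LKB}). So we ask about local minimizers, and for these we have a complete answer.

\begin{theorem}\label{thm:cone}
For a closed convex cone $K\subseteq\R^m$, the following are equivalent.
\begin{itemize}
\item[(i)] $K$ is semialgebraic.
\item[(ii)] For some $N$, there is a polynomial surjection $\Phi:\R^N\to K$ that is open and proper.
\item[(iii)] $K$ has an analytic formulation in which no linear objective has a spurious local minimizer.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:persp}
Let $f$ be nonnegative, continuous and convex on $[\ell,u]$.
\begin{itemize}
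\item[(a)] If $f$ is semialgebraic, then $\hat S^*_f$ has a polynomial formulation in which $\phi:M\to\hat S^*_f$ is open and $M=\{w:q(w)\le1\}$ is compact. Here $q$ is a single polynomial, and $\nabla q\ne0$ wherever $q=1$. In particular, MFCQ holds at every point of $M$.
\item[(b)] If $f$ is not semialgebraic, then in every analytic formulation of $\hat S^*_f$, every $w_0\in M$ with $\phi(w_0)=0$ is a spurious local minimizer for a nonempty open set of linear objectives.
\end{itemize}
\end{theorem}

By Lemma \ref{lem:open}, the substitution in (a) can be made for any number of activities in a larger model without changing its local minimizers. The objective and the other constraints, including branching constraints, are arbitrary.

\section{The obstruction for analytic formulations}\label{sec:obs}

An analytic image need not be semialgebraic, as the example in \S\ref{sec:def} shows. But at a single point, we can eliminate the variables one at a time. Combining Weierstrass preparation with Tarski--Seidenberg for such a purpose goes back to \L ojasiewicz (see \cite[\S2]{BiMi}). We keep track of an algebraic parameter.

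Let $Y$ be a real algebraic set. A \emph{family} over $Y$ is a power series $F(c,w)=\sum_\alpha a_\alpha(c)w^\alpha$, in $w\in\R^N$, whose coefficients are polynomial functions on $Y$. We require that it converge near $w=0$ for each $c\in Y$, with a radius that may depend on $c$.

\begin{lemma}\label{lem:qe}
Let $F_1,\dots,F_r$ be families over $Y$, and let $s_1,\dots,s_r\in\{-1,0,1\}$. Let $E$ be the set of $c\in Y$ such that every neighborhood of $0$ contains a point $w$ with $\sign F_i(c,w)=s_i$ for all $i$. Then $E$ is semialgebraic.
\end{lemma}

\begin{proof}
We use induction on $N$ and, for fixed $N$, on $\dim Y$. The cases $N=0$ and $Y=\emptyset$ are clear. We may assume that $Y$ is irreducible. We may also discard any $F_i$ that is identically zero, because its sign is constant.

Let $d_i$ be the lowest degree in $w$ of a nonzero term of $F_i$. After a generic linear change of the variables $w$, the coefficient $a_i(c)$ of $w_N^{d_i}$ is not identically zero on $Y$, for each $i$. Put $a:=\prod_ia_i$. The set $Y\cap\{a=0\}$ has smaller dimension, so the inner induction applies to it. We identify the rest of $Y$ with the algebraic set $Y':=\{(c,t):c\in Y,\ ta(c)=1\}$, on which every $1/a_i$ is a polynomial.

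Write $w=(\bar w,w_N)$. For each $c\in Y'$, Weierstrass preparation gives $F_i=U_iP_i$ near $0$, where
\[
P_i=w_N^{d_i}+\sum_{j<d_i}b_{ij}(c,\bar w)\,w_N^j,\qquad b_{ij}(c,0)=0,\qquad U_i(c,0)=a_i(c).
\]
Solving $F_i=U_iP_i$ degree by degree in $\bar w$ expresses each Taylor coefficient of $b_{ij}$ as a polynomial in $1/a_i$ and finitely many coefficients of $F_i$. So the $b_{ij}$ are families over $Y'$ in $N-1$ variables.

Fix $c\in Y'$. Near $0$, we have $\sign F_i=\sign(a_iP_i)$. The complex roots of $P_i(c,\bar w,\cdot)$ tend to $0$ with $\bar w$. Once they all have modulus less than $\varepsilon$, any sign vector attained at some $w_N\in\R$ is also attained with $|w_N|\le\varepsilon$. Therefore $c\in E$ if and only if every neighborhood of $0$ contains a point $\bar w$ satisfying
\[
\exists\,w_N\in\R:\quad\sign\big(a_i(c)P_i(c,\bar w,w_N)\big)=s_i\ \text{ for all }i.
\]
By Tarski--Seidenberg, this condition is a finite disjunction of systems of sign conditions on polynomials in the $a_i$ and $b_{ij}$. These polynomials are families in $N-1$ variables. A finite disjunction holds arbitrarily near $0$ exactly when one of its terms does, so the induction on $N$ applies.
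\end{proof}

\begin{theorem}\label{thm:D}
Let $(M,\phi)$ be an analytic formulation, and let $w_0\in M$. Then
\[
D(w_0):=\{c~:~w_0\text{ is a local minimizer of }\langle c,\phi\rangle\text{ on }M\}
\]
is a semialgebraic convex cone.
\end{theorem}

\begin{proof}
The set is clearly closed under nonnegative combinations. Translate so that $w_0=0$. We have $c\notin D(w_0)$ exactly when every neighborhood of $0$ contains a point with
\[
g(w)\le0,\qquad h(w)=0,\qquad\langle c,\phi(w)-\phi(0)\rangle<0.
\]
These functions are families over $\R^m$, and the system is a finite union of systems as in Lemma \ref{lem:qe}.
\end{proof}

\begin{corollary}\label{cor:neg}
Let $K$ be a closed convex cone that is not semialgebraic, and let $S$ be a set that contains $0$ and has conic hull $K$. In any analytic formulation of $S$, every $w_0\in M$ with $\phi(w_0)=0$ is a spurious local minimizer for some linear objective. If $K$ is pointed, then this holds for a nonempty open set of linear objectives.
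\end{corollary}

\begin{proof}
The point $w_0$ is a global minimizer exactly when $c\in K^*$, so $K^*\subseteq D(w_0)$. The cone $K^*$ is not semialgebraic, because $K=K^{**}$. By Theorem \ref{thm:D}, there is some $c_0\in D(w_0)\setminus K^*$. If $K$ is pointed, then $c_0+\inte K^*$ is an open subset of $D(w_0)$ with $c_0$ in its closure. Hence it meets the open complement of $K^*$.
\end{proof}

\section{The lifting of polynomial equations}\label{sec:lift}

It is easy to map a \emph{singular} algebraic set $V$ openly onto a compact convex semialgebraic set $C$. Our plan is to extend such a map to the space around $V$, and then to pull the extension back into $C$ with a penalty. A nonnegative polynomial penalty that vanishes on $V$ does so to second order. So the extension must violate the constraints of $C$ only to high order along $V$. In this section, we show that extra coordinates make this possible.

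Let $X\subseteq\R^n$ be compact and semialgebraic, and let $\cA(X)$ be the ring of continuous semialgebraic functions on $X$. A \emph{tuple} is a finite list $g=(g_1,\dots,g_k)$ of such functions. Its ideal of relations is
\[
I(g):=\{F\in\R[w_1,\dots,w_k]~:~F(g)=0\text{ on }X\}.
\]
We \emph{extend} a tuple by appending functions, each with a new variable.

\begin{theorem}\label{thm:lift}
Let $g$ be a tuple, let $F$ be a polynomial map with components in $I(g)$, and let $r\ge1$. Then there are a tuple $h$ and a polynomial map $G$ such that $G(h)=g$, and the components of $F\circ G$ lie in $I(h)^r$.
\end{theorem}

For example, if $x_1x_2=0$ on $X$, and $g=(x_1,x_2)$ and $F=w_1w_2$, then for $r=3$ we can take $h=(x_1^{1/3},x_2^{1/3})$ and $G(v)=(v_1^3,v_2^3)$.

In general, we use resolution of singularities off a set of smaller dimension, and induction on that set. This strategy is inspired by Corti\~nas and Thom \cite{CT}, who used resolution and excision to show that rings of continuous functions share homological properties of smooth algebras. Proposition \ref{prop:square} below is a semialgebraic counterpart of a consequence of their Theorem 1.6.

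We write $\Omega_A$ for the K\"ahler differentials of an $\R$-algebra $A$, and we use the following facts (see \cite[\S25]{Mat} and \cite[Chapter 3]{Kol}).
\begin{itemize}
\item[(F6)] For an ideal $J\subseteq A$, the kernel of the surjection $\Omega_A\to\Omega_{A/J}$ is $J\Omega_A+dJ$. Any identity in $\Omega_A$ already holds over a finitely generated subalgebra.
\item[(F7)] If $B=\R[w]/\mathfrak a$ is smooth, then $\Omega_B$ is locally free, and a polynomial that lies in $\mathfrak a$ together with all of its first partial derivatives lies in $\mathfrak a^2$.
\item[(F8)] (Hironaka) A quasi-projective variety $Y$ over $\R$ has a projective birational morphism $\tilde Y\to Y$, with $\tilde Y$ smooth, that is an isomorphism over the smooth locus of $Y$.
\end{itemize}

\subsection{Removing a set of smaller dimension.}\label{sub:Z}
Suppose that $X\ne\emptyset$, and that finitely many semialgebraic functions on $X$ are given. Cell decomposition gives a closed semialgebraic $Z\subseteq X$, with $\dim Z<\dim X$, such that $U:=X\setminus Z$ is a Nash manifold on which these functions are Nash. We define
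\begin{align*}
\cR&:=\{a\in\cA(X)~:~a\text{ is Nash on }U\},\\
\cJ&:=\{a\in\cR~:~a=0\text{ on }Z\},\\
\cB&:=\{\text{bounded Nash functions on }U\}.
\end{align*}
Elements of $\cR$ restrict to elements of $\cB$. Extending by zero, we have $\cJ\cB\subseteq\cJ$. A \emph{weight} is an element of $\cJ$ that is positive on $U$. Positive roots of weights are weights. Reading $\dist(\cdot,\emptyset)$ as $1$, we have two further properties.
\begin{itemize}
\item[(R1)] $\cR/\cJ=\cA(Z)$. Indeed, we can extend a function from $Z$ by (F3), and then approximate it on $U$ to within $\dist(\cdot,Z)$ by (F4).
\item[(R2)] Any finitely many $a_i\in\cJ$ can be written as $a_i=\rho\tilde a_i$, with $\tilde a_i\in\cJ$ and a common weight $\rho$. Indeed, (F4) gives a weight $\delta$ within $\frac12\dist(\cdot,Z)$ of $\dist(\cdot,Z)$. Then $\rho:=(\delta^2+\sum_ia_i^2)^{1/4}$ satisfies $|a_i/\rho|\le\rho$.
\end{itemize}

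\begin{lemma}\label{lem:smooth}
Every finite subset of $\cB$ lies in a finitely generated smooth subalgebra $B\subseteq\cB$ with the following property: an element of $\Omega_B$ that vanishes as a differential form on $U$ is zero.
\end{lemma}

\begin{proof}
We can treat the finitely many components of $U$ separately and take the product of the resulting algebras. So we assume that $U$ is connected. Let $b:U\to\R^k$ list the given functions. By (F5), we may assume that $U$ is open in a nonsingular irreducible algebraic set in $\R^q$, and that $b$ is polynomial.

Let $Y$ be the Zariski closure of the graph of $b$ in $\mathbb P^q\times\mathbb A^k$. It is smooth along the graph. By (F8), we can identify $U$ with an open subset of the real points of a smooth irreducible closed subvariety $\tilde Y\subseteq\mathbb P^s\times\mathbb A^k$, on which the last $k$ coordinates give $b$.

Remove from $\tilde Y$ the quadric $\sum_i\xi_i^2=0$, where the $\xi_i$ are the homogeneous coordinates of $\mathbb P^s$. No real point is lost. What remains is smooth and affine. Its coordinate ring $B$ is generated by $b$ and the functions $\xi_i\xi_j/\sum_l\xi_l^2$, all of which are bounded and Nash on $U$. Because $U$ is Zariski dense, $B$ embeds in $\cB$, and a section of the locally free module $\Omega_B$ that vanishes on $U$ is zero.
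\end{proof}

Functions in $\cB$ need not extend continuously to $X$. The next lemma shows that one factor of an arbitrary weight compensates for this.

\begin{lemma}\label{lem:weight}
Let $\rho$ be a weight.
\begin{itemize}
\item[(a)] If $\eta\in\Omega_{\cR}$ vanishes as a differential form on $U$, then $\rho\eta=0$ in $\Omega_{\cR}$.
\item[(b)] Let $g$ be a tuple in $\cR$ that has $\rho$ as an entry, with variable $w_\rho$. If $F\in I(g)$, and $\nabla F(g)=0$ on $U$, then $w_\rho F\in I(g^+)^2$ for some extension $g^+$ of $g$.
\end{itemize}
\end{lemma}

\begin{proof}
In (a), write $\eta=\theta(g)$, for a polynomial one-form $\theta(w)$ and a tuple $g$ in $\cR$. In both parts, apply Lemma \ref{lem:smooth} to $g|_U$. We obtain $B=\R[g|_U,y]=\R[w,v]/\mathfrak a$, for some finite list $y$ in $\cB$.

For $A\in\mathfrak a$ and an integer $e>\deg A$, put $A^\#(w,v,t):=t^eA(w,v/t)$. For any weight $\sigma$, the list $g^+:=(g,\sigma y,\sigma)$ is a tuple in $\cR$, and
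\begin{equation}\label{eq:sharp}
A^\#\in I(g^+).
\end{equation}
Indeed, $A^\#(g^+)$ vanishes on $U$ because $A\in\mathfrak a$, and it vanishes on $Z$ because $t$ divides $A^\#$. Below, we use one $e$ that exceeds all of the relevant degrees.

(a) The image of $\eta$ in $\Omega_B$ is zero. So by (F6), $\theta=dA_0+\sum_{i\ge1}A_i\theta_i$, with $A_i\in\mathfrak a$ and polynomial one-forms $\theta_i$. Substitute $v/t$ for $v$, which does not affect $\theta(w)$, and clear denominators. For a large integer $L$, we get
\[
t^L\theta=t^{L-e}\,dA_0^\#+\sum_{i\ge0}A_i^\#\tilde\theta_i,
\]
with polynomial one-forms $\tilde\theta_i$. This identity does not involve $\sigma$, so we may now choose $\sigma:=\rho^{1/L}$. Evaluating at $g^+$ and using \eqref{eq:sharp} gives $\rho\eta=0$.

(b) By (F7), $F=\sum_iA_i\tilde A_i$, with $A_i,\tilde A_i\in\mathfrak a$. Hence $t^{2e}F=\sum_iA_i^\#\tilde A_i^\#\in I(g^+)^2$. Choose $\sigma:=\rho^{1/(2e)}$. Then $w_\rho-t^{2e}$ and $F$ both lie in $I(g^+)$, and so $w_\rho F\in I(g^+)^2$.
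\end{proof}

\subsection{Relations that vanish to second order.}

\begin{proposition}\label{prop:square}
If $F$ and all of its first partial derivatives lie in $I(g)$, then $F\in I(g^+)^2$ for some extension $g^+$ of $g$.
\end{proposition}

\begin{proof}
We use induction on $\dim X$, the case $X=\emptyset$ being trivial. Choose $Z$ as in \S\ref{sub:Z}, so that $g$ is a tuple in $\cR$. Apply the induction hypothesis on $Z$, and lift the new functions to $\cR$ by (R1). After extending $g$ by them, we have
\[
F=\sum_iP_iQ_i,\qquad P_i(g),\,Q_i(g)\in\cJ.
\]
By (R2), $P_i(g)=\rho a_i$ and $Q_i(g)=\rho b_i$, for a weight $\rho$ and $a_i,b_i\in\cJ$. Extend $g$ again by $\rho,a_i,b_i$, with variables $w_\rho,\alpha_i,\beta_i$. Then $\tilde P_i:=P_i-w_\rho\alpha_i$ and $\tilde Q_i:=Q_i-w_\rho\beta_i$ lie in $I(g)$, and
\[
F=w_\rho F_1+\sum_i\tilde P_i\tilde Q_i,\qquad
F_1:=\sum_i\big(w_\rho\alpha_i\beta_i+\alpha_i\tilde Q_i+\beta_i\tilde P_i\big).
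\]
It follows that $w_\rho F_1$ and its first partial derivatives lie in $I(g)$. Because $\rho>0$ on $U$, both $F_1(g)$ and $\nabla F_1(g)$ vanish on $U$. Also, $F_1(g)$ vanishes on $Z$, because the $a_i$ and $b_i$ do. Now apply Lemma \ref{lem:weight}(b) to $F_1$.
\end{proof}

\subsection{Continuous tangent fields.}
An \emph{arc} is a semialgebraic map $\gamma$ from an open interval to $X$. For $\omega=\sum_ja_j\,db_j\in\Omega_{\cA(X)}$, we put
\[
\omega[\gamma]:=\sum_j(a_j\circ\gamma)\,(b_j\circ\gamma)'.
\]
This function is well defined up to finitely many points, because $b\mapsto(b\circ\gamma)'$ is a derivation.

A \emph{field} $T$ assigns a linear subspace $T_x\subseteq\R^k$ to each $x\in X$, in such a way that $\{(x,v):v\in T_x\}$ is semialgebraic. We assume no continuity. A \emph{section} of $T$ is a map $\tau\in\cA(X)^k$ with $\tau(x)\in T_x$ for all $x$. We call $\omega\in\Omega_{\cA(X)}^k$ \emph{tangent} to $T$ if, for every arc $\gamma$, we have $\omega[\gamma](t)\in T_{\gamma(t)}$ for all but finitely many $t$. Here $\Omega^k$ denotes $k$-vectors of one-forms.

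\begin{proposition}\label{prop:fields}
If $\omega$ is tangent to $T$, then $\omega=\sum_j\tau_j\,db_j$ in $\Omega_{\cA(X)}^k$, for finitely many sections $\tau_j$ of $T$ and functions $b_j\in\cA(X)$.
\end{proposition}

\begin{proof}
Again we use induction on $\dim X$, starting from $X=\emptyset$. Let $\Pi(x)$ be the matrix of the orthogonal projection onto $T_x$. Write $\omega=\theta(g)$, for a vector $\theta(w)$ of polynomial one-forms and a tuple $g$. Choose $Z$ so that $g$ and $\Pi$ are Nash on $U$, and regard $\omega$ as an element of $\Omega_{\cR}^k$. Tangency along Nash arcs in $U$ shows that $(1-\Pi)\omega$ vanishes as a differential form on $U$.

For $x\in Z$, let $T'_x$ consist of the $v\in T_x$ such that $\Pi^*v=v$ for every limit $\Pi^*$ of matrices $\Pi(x_\nu)$, with $x_\nu\in U$ and $x_\nu\to x$. This defines a field $T'$ on $Z$. We claim that $\omega|_Z$ is tangent to $T'$.

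To see this, apply Lemma \ref{lem:smooth} to obtain $B=\R[g|_U,\Pi|_U,y]$, with $(1-\Pi)\theta(g)=0$ in $\Omega_B^k$. Let $E$ be the closure of the image of $U$ under $(g,\Pi,y)$, and denote the coordinates by $(w,P,v)$. The set $E$ is compact and semialgebraic, and all relations of $B$ hold on it. By (F6), the form $(1-P)\theta(w)$ vanishes along every $C^1$ curve in $E$.

Suppose that the claim fails along an arc $\gamma$ in $Z$. Then for each $t$ in some interval, there is a limit $\Pi^*(t)$ at $\gamma(t)$ with $(1-\Pi^*(t))\,\omega[\gamma](t)\ne0$. Because $g$ is continuous and $y$ is bounded, $E$ contains a point of the form $(g(\gamma(t)),\Pi^*(t),y^*(t))$. We can choose such a point semialgebraically in $t$. On a smaller interval, this gives a $C^1$ curve in $E$ along which $(1-P)\theta(w)$ does not vanish. This contradiction proves the claim.

By induction, $\omega|_Z=\sum_j\tau_j\,db_j$, for sections $\tau_j$ of $T'$. Lift the $\tau_j$ and $b_j$ to $\cR$ by (R1). The map $\Pi\tau_j$ agrees with $\tau_j$ on $Z$. It is continuous on $X$, because $\Pi$ is bounded and every limit $\Pi^*$ at a point $x\in Z$ fixes $\tau_j(x)$. So we may replace $\tau_j$ by $\Pi\tau_j\in\cR^k$, which is a section of $T$.

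The remainder $\omega_1:=\omega-\sum_j\tau_j\,db_j$ maps to zero in $\Omega^k_{\cR/\cJ}$. By (R2) and the product rule, $d\cJ\subseteq\cJ\Omega_{\cR}$. So (F6) and (R2) give
\[
\omega_1=\rho\sum_la_l\,dc_l,\qquad a_l\in\cJ^k,\quad c_l\in\cR,
\]
for a weight $\rho$. Because $\Pi$ is bounded, we have $\Pi a_l\in\cJ^k$. The form $\eta:=\sum_l(a_l-\Pi a_l)\,dc_l$ vanishes on $U$, because $(1-\Pi)\omega_1$ does. By Lemma \ref{lem:weight}(a), $\rho\eta=0$. Hence $\omega_1=\sum_l(\rho\,\Pi a_l)\,dc_l$, and each $\rho\,\Pi a_l$ is a section of $T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lift}]
First let $r=2$. Put $T_x:=\ker DF(g(x))$. Differentiating $F(g)=0$ along arcs shows that $dg$ is tangent to $T$. By Proposition \ref{prop:fields},
\[
dg=\sum_j\tau_j\,db_j,\qquad DF(g)\,\tau_j=0.
\]
By (F6), the first identity already holds over $\R[h]$, for some tuple $h$ that contains $g$, the $\tau_j$ and the $b_j$. Let $w$, $t_j$ and $v_j$ be the corresponding variables. Using (F6) again, there is a vector $\xi$ of elements of $I(h)$ such that
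\[
d(w+\xi)\equiv\sum_jt_j\,dv_j,
\]
where the congruence means that the coefficients agree modulo $I(h)$. Put $G:=w+\xi$. Then $G(h)=g$, and
\[
d(F\circ G)\equiv\sum_jDF(w)\,t_j\,dv_j\equiv0.
\]
So each component of $F\circ G$ lies in $I(h)$ together with its first partial derivatives. By Proposition \ref{prop:square}, the components lie in $I(h)^2$ after we extend $h$.

Now suppose that $(h,G)$ works for some $r$. Apply the case $r=2$ to $h$ and a list of generators of $I(h)$, obtaining $(\tilde h,\tilde G)$. Then $(\tilde h,G\circ\tilde G)$ works for $2r$.
\end{proof}

\section{The construction for semialgebraic cones}\label{sec:con}

In this section, $C\subseteq\R^n$ is compact, convex and semialgebraic, with $n\ge1$ and $0\in\inte C$. We write $\gamma_C$ for its gauge, so that $C=\{\gamma_C\le1\}$. We put $m:=n+1$ and
\[
K(C):=\{(x,z)\in\R^m~:~\gamma_C(x)\le z\}.
\]
We first obtain openness over the boundary, and then over the interior.

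\subsection{The boundary.}

\begin{lemma}\label{lem:basic}
Every tuple on $C$ has an extension $g$ such that $g(C)=\{w:q_1(w)\ge0,\dots,q_s(w)\ge0\}$, for some polynomials $q_i$.
\end{lemma}

\begin{proof}
Describe the image of the given tuple as in (F1). Evaluate that expression by binary maxima and minima, and append every intermediate value to the tuple. The relation $t=\max(a,b)$ is equivalent to $t\ge a$, $t\ge b$, $(t-a)(t-b)\le0$, and minima are similar. These inequalities, together with nonnegativity of the final value, describe the new image.
\end{proof}

\begin{proposition}\label{prop:ball}
There are a closed unit ball $\mathbb B\subseteq\R^k$, a set $V\subseteq\{w:0<\|w\|<1\}$, and a polynomial map $\psi$, such that $\psi:V\to C$ is an open surjection and $\psi(\mathbb B\setminus V)\subseteq\inte C$.
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:basic} to the coordinate functions on $C$, and append the square roots of the $q_i$. Call the resulting tuple $g$. Let $F$ list the relations $s_i^2-q_i$, where $s_i$ is the variable for $\sqrt{q_i}$. The projection $\pr$ onto the first $n$ coordinates sends every real zero of $F$ into $C$. So by (F2), on a closed ball that contains $g(C)$ in its interior,
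\begin{equation}\label{eq:loj}
\dist(\pr(\cdot),C)^r\le\Lambda_0\|F(\cdot)\|,
\end{equation}
for some $r$ and $\Lambda_0$.

By Theorem \ref{thm:lift}, there are $h$ and $G$ such that $G(h)=g$ and the components of $F\circ G$ lie in $I(h)^{2r}$. Extending $h$ preserves these properties. So by Lemma \ref{lem:basic}, we may assume that $h(C)=\{v:\tilde q_i(v)\ge0\text{ for all }i\}$. Let the polynomials $A_j$ generate $I(h)$. In the variables $w=(v,t)$, we define
\[
V:=\{t_i^2=\tilde q_i(v)\text{ for all }i\},\qquad
R:=\sum_jA_j(v)^2+\sum_i\big(t_i^2-\tilde q_i(v)\big)^2,\qquad
\psi_0:=\pr\circ\,G(v).
\]
The set $V$ is compact, and it is the zero set of $R$. The projection $V\to h(C)$ is an open surjection, because every point of $V$ lies on one of the continuous sections $t_i=\pm\sqrt{\tilde q_i(v)}$. On $h(C)$, the map $\pr\circ\,G$ is the inverse of $h$. So $\psi_0:V\to C$ is an open surjection.

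After an affine change of the variables $w$, we have $V\subseteq\{0<\|w\|<1\}$. After scaling $R$, we have $R\le1$ on $\mathbb B$. On $\mathbb B$, each $A_j$ is $O(R^{1/2})$, and so $\|F\circ G\|=O(R^r)$. By \eqref{eq:loj}, we get $\dist(\psi_0,C)=O(R)$ on a neighborhood of $V$. The same bound holds on the rest of $\mathbb B$, where $R$ is bounded away from zero. Because $\gamma_C$ is Lipschitz, there is a $\Lambda>0$ with $\gamma_C(\psi_0)\le1+\Lambda R$ on $\mathbb B$.

Finally, take an integer $\mu>\Lambda$, and put $\psi:=(1-R)^\mu\psi_0$. Then $\psi=\psi_0$ on $V$. On $\mathbb B\setminus V$, we have $\gamma_C(\psi)\le\exp((\Lambda-\mu)R)<1$.
\end{proof}

\begin{corollary}\label{cor:hom}
There is a polynomial surjection $\Psi:\R^{k+1}\to K(C)$, homogeneous of some degree $2d\ge2$ and with last component $\|v\|^{2d}$, that is open at every $v$ for which $\Psi(v)\in\partial K(C)$.
\end{corollary}

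\begin{proof}
Take $\psi$ from Proposition \ref{prop:ball}, and let $d:=\deg\psi$. For $v=(a,\bar v)\in\R\times\R^k$, put
\[
\chi(v):=\frac{2a\bar v}{\|v\|^2},\qquad\Psi(v):=\|v\|^{2d}\big(\psi(\chi(v)),\,1\big).
\]
Then $\Psi$ is a homogeneous polynomial map. If $v=\|v\|(\cos\alpha,\ \omega\sin\alpha)$ with $\|\omega\|=1$, then $\chi(v)=\omega\sin2\alpha$. So $\chi$ maps onto $\mathbb B$, and $\Psi$ maps onto $K(C)$.

The same formula shows that $v\mapsto(\|v\|,\chi(v))$ is a local homeomorphism wherever $0<\|\chi(v)\|<1$. If $\Psi(v)$ is a nonzero boundary point, then $\chi(v)\in V$, and so $\Psi$ is open at $v$. Openness at $0$ follows from surjectivity and the formula for the last component.
\end{proof}

\subsection{The interior.}
The map $\Psi$ may fold over the interior of the cone, so we add several copies of it. With more copies than the dimension, a linear dependence lets us shift weight among them, and a copy that sits at $0$ can move in every direction of the cone. Haeffele and Vidal \cite{HV} used these two observations for positively homogeneous models. Our product term makes the shifting move the image, and this gives openness at points where no copy is at $0$.

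\begin{proposition}\label{prop:interior}
Suppose that $C$ is strictly convex, and let $K:=K(C)$. Take $\Psi$ from Corollary \ref{cor:hom}, take a basis $e_1,\dots,e_m$ of $\R^m$ contained in $\inte K$, and put $e:=\sum_ie_i$. Writing $t_j:=\|v_j\|^{2d}$, define
\[
\Phi(v_0,\dots,v_m,s):=\sum_{j=0}^m\Psi(v_j)+(t_0t_1\cdots t_m)^2\,e+\sum_{i=1}^ms_i^2e_i.
\]
Then $\Phi$ is an open and proper polynomial surjection onto $K$.
\end{proposition}

\begin{proof}
Every term lies in $K$, and the variable $v_1$ alone gives all of $K$. The last component of $\Phi$ is coercive and vanishes only at $0$, so $\Phi$ is proper. Fix $w=(v_0,\dots,v_m,s)$, and let $\xi:=\Phi(w)$. Up to a permutation of the $v_j$, there are three cases.

\emph{Case 1: every $v_j$ is nonzero.} Choose $\lambda\ne0$ with $\sum_j\lambda_j\Psi(v_j)=0$. Changing its sign if necessary, we assume that $\sum_j\lambda_j\le0$. For small $\varepsilon>0$, multiply each $v_j$ by $(1+\varepsilon\lambda_j)^{1/(2d)}$. The first sum in $\Phi$ does not change, and $t_0\cdots t_m$ is multiplied by
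\[
\prod_j(1+\varepsilon\lambda_j)<\exp\Big(\varepsilon\sum_j\lambda_j\Big)\le1.
\]
So the value of $\Phi$ becomes $\xi-\delta e$, where $\delta>0$ tends to $0$ with $\varepsilon$. Now raise each $s_i^2$ by an arbitrary amount in $(0,2\delta)$. We obtain all of $\xi+\sum_i(-\delta,\delta)e_i$, which is a neighborhood of $\xi$. The points used lie arbitrarily close to $w$ when $\varepsilon$ is small.

\emph{Case 2: $v_0=0$ and $\xi\in\inte K$.} Let $\tilde\xi$ be close to $\xi$, and put $\varepsilon:=\|\tilde\xi-\xi\|^{1/2}$. Rescale $v_1,\dots,v_m$ and $s$ so that each $\Psi(v_j)$ and each $s_i^2$ is multiplied by $1-\varepsilon$. Let $\kappa\ge0$ be the new value of $(t_1\cdots t_m)^2$. It remains to find a small $v_0$ with
\[
\Psi(v_0)+\kappa t_0^2\,e=\zeta,\qquad\zeta:=\tilde\xi-(1-\varepsilon)\xi=\varepsilon\xi+O(\varepsilon^2).
\]
Using the subscript $z$ for last components, let $t\ge0$ solve $t+\kappa t^2e_z=\zeta_z$. Then $t=O(\varepsilon)$. So $\zeta-\kappa t^2e=\varepsilon(\xi+O(\varepsilon))$ lies in $K$, and its last component is $t$. Any preimage $v_0$ of this point under $\Psi$ has $t_0=t$, as required.

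\emph{Case 3: $v_0=0$ and $\xi\in\partial K$.} Here $s=0$, because $K+\inte K\subseteq\inte K$. If $\xi=0$, then $w=0$, and we use the openness of $\Psi$ at $v_1=0$. Otherwise, strict convexity implies that $\xi$ spans an extreme ray. So $\Psi(v_j)=\mu_j\xi$, with $\mu_j\ge0$ and $\sum_j\mu_j=1$. Given $\tilde\xi\in K$ close to $\xi$, Corollary \ref{cor:hom} lets us move each nonzero $v_j$ to a nearby preimage of $\mu_j\tilde\xi$. We leave the other variables at $0$. The product term stays zero, and the new value of $\Phi$ is $\tilde\xi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cone}]
Lemma \ref{lem:open} and the convexity of $K$ give (ii)$\Rightarrow$(iii). Corollary \ref{cor:neg} gives (iii)$\Rightarrow$(i).

For (i)$\Rightarrow$(ii), we split off the lineality space of $K$, on which we use the identity map, and we work in the span of what remains. The cone $\{0\}$ is trivial, and a half-line is parametrized by $w^2$. In all other cases, after a linear change of coordinates, $K=K(C)$ for a set $C$ as above.

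The set $\tilde C:=\{x:\gamma_C(x)+\|x\|^2\le1\}$ is compact, semialgebraic and strictly convex. It contains $0$ in its interior, and it lies in the open unit ball. The map $x\mapsto x/(1-\|x\|^2)$ takes $\tilde C$ homeomorphically onto $C$. The quadratic map $H(x,z):=(zx,\ z^2-\|x\|^2)$ satisfies
\[
H\big(z\,(x,1)\big)=z^2(1-\|x\|^2)\Big(\frac{x}{1-\|x\|^2},\,1\Big),
\]
and $1-\|x\|^2$ is bounded away from zero on $\tilde C$. So $H$ is a homeomorphism from $K(\tilde C)$ onto $K(C)$. Compose it with the map of Proposition \ref{prop:interior} for $\tilde C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:persp}]
Part (b) follows from Corollary \ref{cor:neg}, because $K_f$ is pointed. For (a), take $\Phi:\R^N\to K_f$ from Theorem \ref{thm:cone}. By Sard's theorem, its last component has a regular value $\lambda>0$. Put $\phi:=\Phi/\lambda$, and let $q$ be the last component of $\phi$. Then $M=\{q\le1\}$ is the full preimage of $\hat S^*_f$. So $M$ is compact, and $\phi:M\to\hat S^*_f$ is an open surjection.
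\end{proof}

This proof applies without change to multivariate $f$ on a compact convex semialgebraic domain, and hence to the simplices and boxes of \cite{XL1,XL2}. The next corollary also covers the convex hull of any finite union of compact semialgebraic sets.

\begin{corollary}\label{cor:all}
Every nonempty closed convex semialgebraic set $S$ is the image, under an open polynomial map, of a set $\{w:q(w)=1\}$ on which the gradient of the polynomial $q$ does not vanish. This set is compact if $S$ is.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:cone} to the closed conic hull of $S\times\{1\}$. Rescale as in the previous proof, and restrict to the preimage of $S\times\{1\}$.
\end{proof}

\section{Convex power functions and exponentials}\label{sec:pow}

We now return to the two classes of costs studied in \cite{LSS}.

\begin{corollary}\label{cor:ex}
For $f(x):=x^p$, with $p>1$, the set $\hat S^*_f$ has an analytic formulation without spurious local minimizers for linear objectives if and only if $p$ is rational. For $f(x):=b^x+a$, with $b>1$ and $f\ge0$, it has none. The exponential cone has none, and neither does a three-dimensional power cone with an irrational exponent.
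\end{corollary}

\begin{proof}
For rational $p$, the function $x^p$ is semialgebraic. A semialgebraic function satisfies a nonzero polynomial equation $Q(x,f(x))=0$. But for irrational $p$, the functions $x^{i+jp}$, with integers $i,j\ge0$, are linearly independent on any interval of positive numbers. So are the functions $x^ib^{jx}$. The two cones have plane sections bounded by such graphs. Now apply Theorems \ref{thm:cone} and \ref{thm:persp}.
\end{proof}

In particular, the failure of openness found in \cite{LF} occurs, over the origin, for every analytic parametrization of the exponential cone.

For rational power cones, Theorem \ref{thm:cone}(ii) has a small explicit instance. Let $p=i/j$, with integers $i>j\ge1$, and for $\zeta_1,\zeta_2\in\mathbb C$, put
\[
(x,y,z):=\Big(\mathrm{Re}\big(\zeta_1^{2j}\zeta_2^{2(i-j)}\big),\ |\zeta_1|^{2i},\ |\zeta_2|^{2i}\Big).
\]
This maps $\R^4$ onto $\{y,z\ge0,\ |x|^p\le yz^{p-1}\}$. The moduli depend continuously on $y$ and $z$, the cosine maps $\R$ openly onto $[-1,1]$, and the argument of a vanishing $\zeta_1$ or $\zeta_2$ can be chosen freely. So the map is open.

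In the negative cases, the objectives that cause trouble are the natural ones. Suppose that the activity earns a price $\pi$ per unit and has a fixed cost $\kappa$, so that we minimize $y-\pi x+\kappa z$. At the price $\pi=f'(\theta)$, the best operating level is $\theta$, and the break-even fixed cost is $\kappa_\theta:=\theta f'(\theta)-f(\theta)$.

\begin{corollary}\label{cor:price}
Suppose that $f$ extends analytically to a neighborhood of $[\ell,u]$ and is not semialgebraic. Fix an analytic formulation of $\hat S^*_f$ and a point $w_0\in M$ with $\phi(w_0)=0$. Then for all but finitely many $\theta\in[\ell,u]$, there is an $\varepsilon>0$ such that $w_0$ is a spurious local minimizer of $y-f'(\theta)x+\kappa z$ for every $\kappa\in(\kappa_\theta-\varepsilon,\kappa_\theta)$.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:D}, the set $D_1:=\{(\pi,\kappa):(-\pi,1,\kappa)\in D(w_0)\}$ is semialgebraic. So its boundary lies in the zero set of a nonzero polynomial $Q$. By the convexity of $f$, the set $D_1$ contains the curve
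\[
\Gamma:=\{(f'(\theta),\kappa_\theta)~:~\theta\in[\ell,u]\}.
\]
Because $f'$ is strictly increasing, $\Gamma$ is the graph of a continuous function.

Suppose that infinitely many points of $\Gamma$ lie on the boundary of $D_1$. By analyticity, $Q$ then vanishes on all of $\Gamma$. A continuous graph contained in an algebraic curve is semialgebraic. So $f(x)=\max\{\pi x-\kappa:(\pi,\kappa)\in\Gamma\}$ is semialgebraic, a contradiction.

Hence all but finitely many points of $\Gamma$ are interior to $D_1$. For $\kappa<\kappa_\theta$, the objective is negative at $(\theta,f(\theta),1)$, so $w_0$ is not a global minimizer.
\end{proof}

So at all but finitely many such prices, leaving a marginally profitable activity off is locally optimal.

\section{Concluding remarks}\label{sec:conc}

For the perspective relaxation, we now have three possibilities.
\begin{itemize}
\item If $f$ is piecewise linear, then linear constraints suffice.
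\item If $f$ is semialgebraic but not piecewise linear, then there is a polynomial formulation that is exact, satisfies MFCQ, and preserves all local minimizers. Non-optimal KKT points cannot be avoided under MFCQ.
\item If $f$ is not semialgebraic, then a formulation must give up exactness or analyticity, or else accept spurious local minimizers. This gives a reason to use either conic solvers or inexact relaxations such as those compared in \cite{LSS}.
\end{itemize}

Our general construction is an existence result. It passes through resolution of singularities, and we have no useful bounds on its degree or its number of variables. Also, as with squared slack variables, adding linking constraints preserves local minimizers but need not preserve the constraint qualification. It would be valuable to find small open parametrizations for particular cones, and to learn whether solvers benefit from them.

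\end{document}
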